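# A short proof of minimaxity for shrinkage estimators with singular priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nakada, Kubokawa, Ghosh and Karmakar gave eigenvalue conditions for the minimaxity of three empirical Bayes estimators and one hierarchical Bayes estimator of a normal mean. In their setting the covariance matrix is known, the loss is the invariant quadratic loss, and the prior precision matrix is singular. This paper gives a short, self-contained proof of all these conditions. One termwise bound covers the empirical Bayes estimators. One integration by parts covers the hierarchical Bayes estimator, under a condition implied by each of the two earlier ones. The conditions previously shown to be necessary for the unbiased estimator of the risk difference to be nonpositive are shown to be necessary for minimaxity itself.

*Keywords:* empirical Bayes, hierarchical Bayes, minimaxity, singular prior, Stein identity

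*2010 MSC:* 62C20, 62F15, 62J07

## 1. Introduction

Since Stein [12] and James and Stein [6], it has been known that the usual estimator of a normal mean can be improved by shrinkage in dimension three or more. Efron and Morris [4] explained the improvement through a normal prior whose variance is estimated from the data. When the prior and sampling covariances are not proportional, the coordinates are shrunk by different amounts, and minimaxity depends on the spread of certain eigenvalues.

Nakada, Kubokawa, Ghosh and Karmakar [10] studied this question for priors with a singular precision matrix, a class that covers smoothing priors and the Fay-Herriot model. Their main result, Propositions 2–5 of [10], gives sufficient conditions for the minimaxity of four estimators. It also gives necessary conditions for the unbiased estimators of the risk differences to be nonpositive. Their arguments build on Shinozaki and Chang [11] and Kubokawa and Strawderman [7]. Related results are in Berger and Robert [2] and Kubokawa and Strawderman [8].

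The purpose of this paper is to prove those four propositions more simply. The comparison is with [10], which contains the only complete proof of them known to us. There are three savings.

First, [10] bounds the three empirical Bayes estimators separately, and uses a covariance inequality for one of them. Here they share a one-line inequality.

Second, for the hierarchical Bayes estimator, [10] bounds two quadratic terms in opposite directions, using two integrations by parts, and then compares the boundary terms. We keep the two terms together. Their difference is nonnegative in each coordinate and can be reweighted as a whole, after which one integration by parts suffices and the bound is sharper.

Third, [10] derives a second sufficient condition from the superharmonicity of the prior, with a third integration by parts. That condition implies ours by a line of algebra, so the whole argument can be dropped.

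Several ingredients are borrowed. The canonical form, the implicit differentiation, and the test direction and gamma limit used for necessity are from [10]. Bounding each shrinkage factor by the largest one is classical; see Bock [3] and Theorem 1 of Tan [14]. Integration by parts in the mixing variable is standard; see Fourdrinier, Strawderman and Wells [5]. Examining the risk at distant parameter values is the idea behind the tail minimaxity of Berger [1]. The only results from the shrinkage literature that we use without proof are the minimaxity of the usual estimator and the Stein identity.

Section 2 defines the estimators, Section 3 states the results, and Section 4 comments on their scope. The proofs are collected in the Appendix.

## 2. Bayes Estimators and Their Risk

### 2.1. The four estimators

Let $y\sim\mathcal N_m(\theta,\Sigma)$, with $\Sigma$ known and positive definite, and let the loss be $(\widehat\theta-\theta)^\top\Sigma^{-1}(\widehat\theta-\theta)$. The prior density of $\theta$ given $\tau^2$ is proportional to $\tau^{-r}\exp\{-\theta^\top C\theta/(2\tau^2)\}$, where $C$ is nonnegative definite of rank $r$, $1\le r<m$. Write

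$$\Sigma^{1/2}C\Sigma^{1/2}=H\,\mathrm{diag}(\lambda_1^{-1},\dots,\lambda_r^{-1})H^\top,\qquad H^\top H=I_r,\qquad \lambda_1\ge\dots\ge\lambda_r>0 .$$

Then $z=H^\top\Sigma^{-1/2}y\sim\mathcal N_r(\eta,I_r)$, where $\eta=H^\top\Sigma^{-1/2}\theta$ ranges over all of $\mathbb R^r$. Sums and products below run from $1$ to $r$. With $t=\tau^2\ge0$, put

$$\kappa=\sum_i\frac{\lambda_r}{\lambda_i},\qquad \rho=\frac{\lambda_1}{\lambda_r},\qquad b_i(t)=\frac1{1+\lambda_it},\qquad w_i(t)=\lambda_ib_i(t)=\frac1{t+1/\lambda_i}.$$

The proofs rest on the fact that $b_i$ and $w_i$ are oppositely ordered in $i$. We record

$$b_1\le b_i\le b_r\le1,\qquad w_r\le w_i\le w_1,\qquad tw_i\le1,\qquad b_i'=-w_ib_i. \tag{1}$$

In particular, $b_i\ge(\lambda_r/\lambda_i)b_r$, and hence $\sum_ib_i\ge\kappa b_r$.

Each estimator considered here has the form

$$\widehat\theta=y-\Sigma^{1/2}H\gamma(z),\qquad \gamma_i(z)=\phi_i(z)z_i. \tag{2}$$

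The empirical Bayes estimators take $\phi_i=b_i(T)$, where $T=T(z)$ estimates $\tau^2$. For positive constants $a,a_1,\dots,a_r$, the three choices in [10] are as follows.

- For $\widehat\theta^{\rm EB1}$, $T$ is the positive root of $\sum_ib_i(T)z_i^2=a$ if $\|z\|^2>a$, and $T=0$ otherwise.
- For $\widehat\theta^{\rm EBG}$, $T=\sum_ia_iz_i^2$.
- The estimator $\widehat\theta^{\rm EB2}$ is $\widehat\theta^{\rm EBG}$ with every $a_i=1/a$.

The hierarchical Bayes estimator $\widehat\theta^{\rm HB}$ uses the second-stage prior $\prod_ib_i(t)^{a-1/2}$ on $t\ge t_0$, where $t_0=\tau_0^2\ge0$. It takes $\phi_i=\langle b_i\rangle$, where $\langle\,\cdot\,\rangle$ denotes expectation under the posterior density

$$p(t)\propto\Big\{\prod_ib_i(t)^a\Big\}\exp\Big\{-\frac12\sum_ib_i(t)z_i^2\Big\},\qquad t\ge t_0. \tag{3}$$

The right side has exact order $t^{-ar}$ at infinity. Thus the posterior exists precisely when $ar>1$, which we assume whenever $\widehat\theta^{\rm HB}$ is considered.

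### 2.2. An unbiased estimator of the risk difference

The estimator $y$ is minimax with constant risk [9, Chapter 5]. The risk of (2) minus that of $y$ is $\Delta(\eta)=E[\|\gamma\|^2-2(z-\eta)^\top\gamma]$. Hence (2) is minimax if and only if $\Delta(\eta)\le0$ for all $\eta$.

Write $\partial_i=\partial/\partial z_i$. The Stein identity [13] states that $E[(z-\eta)^\top\gamma]=E[\sum_i\partial_i\gamma_i]$ if $\gamma$ is locally Lipschitz and $E[\|\gamma\|^2+\sum_i|\partial_i\gamma_i|]<\infty$. It gives $\Delta(\eta)=E[\widehat\Delta(z)]$, where

$$\widehat\Delta(z)=\sum_i\big(\phi_i^2z_i^2-2z_i\partial_i\phi_i-2\phi_i\big). \tag{4}$$

The hypotheses hold for all four estimators. The $\phi_i$ are smooth except in the case of $\widehat\theta^{\rm EB1}$ on the sphere $\|z\|^2=a$. Near this null set, $T$ is the positive part of a smooth implicit function, and on it we set $\partial_iT=0$. Moreover $0<\phi_i\le1$, and the derivatives computed in the Appendix satisfy $0\le-z_i\partial_i\phi_i\le2+z_i^2$. These bounds also show that $\widehat\Delta\ge-2r$.

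## 3. Sufficient and Necessary Conditions for Minimaxity

All statements refer to the model and loss of Section 2. We begin with the empirical Bayes estimators.

**Proposition 1.** *Let $A=a$ for $\widehat\theta^{\rm EB1}$, $A=a/\lambda_r$ for $\widehat\theta^{\rm EB2}$, and $A=1/\min_i(a_i\lambda_i)$ for $\widehat\theta^{\rm EBG}$. If $A\le2(\kappa-2)$, then $\widehat\Delta(z)\le0$ for all $z$, and the estimator is minimax.*

For the hierarchical Bayes estimator, define

$$U(t)=\frac{b_1(t)+\dots+b_{r-1}(t)}{2\rho\, b_1(t)-b_r(t)} .$$

The denominator is positive, because $\rho b_1\ge b_r$ by (1).

**Proposition 2.** *Let $ar>1$.*

(i) *If $ar\le U(t_0)$, then $\widehat\Delta(z)\le0$ for all $z$, and $\widehat\theta^{\rm HB}$ is minimax.*

(ii) *Each of the following conditions implies $ar\le U(t_0)$:*

$$ar\le\frac1{2\rho-1}\Big(\sum_i\frac{1+t_0\lambda_1}{1+t_0\lambda_i}-1\Big),\qquad\quad ar\le\frac12\Big(\kappa-\sum_i\frac1{1+t_0\lambda_i}\Big). \tag{5}$$

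The necessary conditions have a common form.

**Proposition 3.** *Let $B=a$ for $\widehat\theta^{\rm EB1}$, $B=a/\lambda_r$ for $\widehat\theta^{\rm EB2}$, $B=1/(a_r\lambda_r)$ for $\widehat\theta^{\rm EBG}$, and $B=2(ar-1)>0$ for $\widehat\theta^{\rm HB}$. If the estimator is minimax, and in particular if $\widehat\Delta(z)\le0$ for all $z$, then $B\le2(\kappa-2)$.*

**Remark 1.** For $\widehat\theta^{\rm EB1}$ and $\widehat\theta^{\rm EB2}$ we have $A=B$. The condition $A\le2(\kappa-2)$, the inequality $\widehat\Delta\le0$ and minimaxity are therefore equivalent. This contains Propositions 2 and 3 of [10].

For $\widehat\theta^{\rm EBG}$ we have $A\le1/(\lambda_r\min_ia_i)$, and both sides equal $B$ if $a_1\ge\dots\ge a_r$. This gives Proposition 4 of [10]. The equivalence also holds for the choice $a_i\propto1/\lambda_i$ suggested there, since again $A=B$.

**Remark 2.** Together with $ar>1$, the conditions in (5) are the sufficient conditions (23) of [10]. For $\widehat\theta^{\rm HB}$, Proposition 3 reads $ar\le\kappa-1$, which is the necessary condition (24) of [10]. This gives Proposition 5 of that paper.

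As $t_0\to\infty$, we have $b_i(t_0)/b_r(t_0)\to\lambda_r/\lambda_i$, so $U(t_0)\to\kappa-1$. Thus, if $1<ar<\kappa-1$, then $\widehat\theta^{\rm HB}$ is minimax for all sufficiently large $t_0$. The bounds in (5) tend instead to $(\rho\kappa-1)/(2\rho-1)$ and $\kappa/2$. Both limits are smaller than $\kappa-1$ when $\rho>1$ and $\kappa>2$.

## 4. Concluding Remarks

The exact minimaxity results of [10] follow from the Stein identity, the orderings in (1), one integration by parts and a limit in the direction of the $r$th axis. They apply in particular to the Fay-Herriot model with a flat prior on the regression coefficients. In that model $\Sigma$ is diagonal and $C=I_m-X(X^\top X)^{-1}X^\top$, where $X$ is the matrix of covariates.

For a fixed $t_0$, we do not decide whether $\widehat\theta^{\rm HB}$ is minimax when $U(t_0)<ar\le\kappa-1$. This range is also left open in [10]. The second-order approximations of mean squared error in Section 4 of [10] are separate asymptotic results and are not treated here.

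## A. Appendix

**Proof of Proposition 1.** Evaluate $b_i$ and $w_i$ at $T$, and put $u_i=w_iz_i\partial_iT$. By (1), $-z_i\partial_i\phi_i=b_iu_i$. We claim that

$$u_i\ge0,\qquad \sum_iu_i\le2,\qquad \sum_ib_iz_i^2\le A. \tag{6}$$

For $\widehat\theta^{\rm EB1}$, the last inequality holds by the definition of $T$. If $T=0$, then $u_i=0$. Otherwise, differentiating the equation for $T$ gives $u_i=2w_ib_iz_i^2/\sum_jw_jb_jz_j^2$, and these numbers sum to $2$.

For $\widehat\theta^{\rm EBG}$, which includes $\widehat\theta^{\rm EB2}$, we have $u_i=2w_ia_iz_i^2$. Then $Tw_i\le1$ gives $\sum_iu_i\le2$, and $b_iz_i^2=u_i/(2a_i\lambda_i)\le Au_i/2$. This proves (6).

Now (4), (6) and (1) yield

$$\widehat\Delta=\sum_ib_i(b_iz_i^2+2u_i)-2\sum_ib_i\le b_r(A+4-2\kappa), \tag{7}$$

which is nonpositive if $A\le2(\kappa-2)$. $\qquad\square$

**Proof of Proposition 2.** Differentiation under the integral sign gives $\partial_i\langle b_i\rangle=-z_i(\langle b_i^2\rangle-\langle b_i\rangle^2)$. Hence (4) becomes

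$$\widehat\Delta=\sum_iz_i^2\big(2\langle b_i^2\rangle-\langle b_i\rangle^2\big)-2\sum_i\langle b_i\rangle. \tag{8}$$

For Part (i), fix $z$ and consider the affine function

$$g(t)=2-\frac{\langle w_r\rangle}{w_1(t)}=2-\langle w_r\rangle\Big(t+\frac1{\lambda_1}\Big).$$

The coefficient of $z_i^2$ in (8) is nonnegative. Using first $\lambda_r\le\lambda_i$ and then $\langle w_i\rangle\ge\langle w_r\rangle\ge\langle w_r\rangle w_i/w_1$, we get

$$\lambda_r\big(2\langle b_i^2\rangle-\langle b_i\rangle^2\big)\le2\langle w_ib_i\rangle-\langle w_i\rangle\langle b_i\rangle\le\langle g\,w_ib_i\rangle. \tag{9}$$

Next, $w_1-w_i=(\lambda_i^{-1}-\lambda_1^{-1})w_1w_i$ is a nonnegative multiple of $w_1w_i$, and

$$\langle g\,w_1w_i\rangle=2\langle w_1w_i\rangle-\langle w_r\rangle\langle w_i\rangle\ge2\langle w_i^2\rangle-\langle w_i\rangle^2\ge0.$$

Therefore

$$\langle g\,w_i\rangle\le\langle g\,w_1\rangle=\langle2w_1-w_r\rangle. \tag{10}$$

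We now integrate by parts. By (1) and (3), $p'/p=\sum_iw_i(b_iz_i^2/2-a)$. At infinity, $gp=O(t^{1-ar})\to0$. At the lower limit, $g(t_0)\ge1$, because $\langle w_r\rangle\le w_r(t_0)\le w_1(t_0)$. Thus $\int_{t_0}^\infty(gp)'\,dt\le0$, that is,

$$\frac12\sum_iz_i^2\langle g\,w_ib_i\rangle\le\langle w_r\rangle+a\sum_i\langle g\,w_i\rangle .$$

Apply (9) on the left and (10) on the right, divide by $\lambda_r$, and substitute in (8). The result is

$$\frac12\widehat\Delta\le\Big\langle b_r+ar(2\rho b_1-b_r)-\sum_ib_i\Big\rangle=\big\langle(2\rho b_1-b_r)(ar-U)\big\rangle .$$

Each ratio $b_i/b_1=(1+\lambda_1t)/(1+\lambda_it)$ is nondecreasing in $t$. Dividing the numerator and denominator of $U$ by $b_1$ shows that $U$ is nondecreasing too. Hence $ar\le U(t_0)$ implies $\widehat\Delta\le0$.

For Part (ii), evaluate all functions at $t_0$. The condition $ar\le U(t_0)$ reads

$$2ar\rho b_1\le\sum_ib_i+(ar-1)b_r. \tag{11}$$

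The first condition in (5) is (11) with its last term replaced by $(ar-1)b_1$, which is no larger. The second condition gives

$$2ar\le\sum_i\Big(\frac{\lambda_r}{\lambda_i}-b_i\Big)\le\sum_i\frac{\lambda_r}{\lambda_i}(1-b_i)=\lambda_rt_0\sum_ib_i .$$

Multiplying by $\rho b_1$, we obtain $2ar\rho b_1\le t_0w_1\sum_ib_i\le\sum_ib_i$, which implies (11). $\qquad\square$

**Proof of Proposition 3.** Let $e_r=(0,\dots,0,1)^\top$. We first show that

$$\|z\|^2\widehat\Delta(z)\to L:=B(B+4-2\kappa)\qquad\text{as }\|z\|\to\infty\text{ and }z/\|z\|\to e_r. \tag{12}$$

For the empirical Bayes estimators, the definitions give $T\to\infty$ and $\|z\|^2/(\lambda_rT)\to B$. Hence $\|z\|^2b_i\to B\lambda_r/\lambda_i$. By the formulas for $u_i$ above, $b_iz_i^2+2u_i$ tends to $B+4$ for $i=r$ and to $0$ for $i<r$. The equality in (7) now gives (12).

For $\widehat\theta^{\rm HB}$, put $x_i=\|z\|^2b_i(t)$ and change variable from $t$ to $x=x_r$. By (3), the posterior density of $x$ is proportional to

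$$x^{-2}\Big(\prod_ix_i^a\Big)\exp\Big(-\frac12\sum_i\frac{x_iz_i^2}{\|z\|^2}\Big),\qquad 0<x\le\|z\|^2b_r(t_0).$$

By (1), $x/\rho\le x_i\le x$, and $x_i\to x\lambda_r/\lambda_i$ for each fixed $x$. The displayed function is therefore dominated by $x^{ar-2}e^{-x/(2\rho)}$. It converges to a positive multiple of $x^{ar-2}e^{-x/2}$, that is, of the $\chi^2_B$ density. Dominated convergence gives

$$\langle x_i\rangle\to B\frac{\lambda_r}{\lambda_i},\qquad \langle x_i^2\rangle\to B(B+2)\Big(\frac{\lambda_r}{\lambda_i}\Big)^2 .$$

By (8), $\|z\|^2\widehat\Delta\to2B(B+2)-B^2-2\kappa B=L$. This completes the proof of (12).

Finally, take $\eta=se_r$ and let $s\to\infty$. By (12), $s^2\widehat\Delta(z)\to L$ uniformly on the event $\|z-\eta\|^2\le s$. The complementary event has probability $P(\chi_r^2>s)=o(s^{-2})$, and $\widehat\Delta\ge-2r$ everywhere. Hence $\liminf_{s\to\infty}s^2\Delta(se_r)\ge L$. Minimaxity forces $L\le0$, and since $B>0$, this means $B\le2(\kappa-2)$. $\qquad\square$
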